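\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\ket}[1]{|#1\rangle}

\title{Exponentially Strong Entropy Inequalities for Stabiliser States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a family of linear entropy inequalities that hold for stabiliser
states in all finite local dimensions, and that general quantum states violate
by an exponential factor. They yield a memoryless channel on $N$ sites, each use
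of which erases a random, correlated set of sites. With $O(N)$ qubits per use,
its quantum capacity is at least $1/3$. Yet no stabiliser code of any block
length transmits even one qubit with entanglement fidelity $5/6$, as long as each
use carries at most $2^{cN}$ qubits, or qudits of the same total size, for a
constant $c>0$. With no bound on the size, stabiliser codes achieve at most
$2^{-cN}$ logical qubits per physical qubit. The inequalities are also violated
by limits of classical entropy vectors that satisfy every inequality obtainable
from common informations among their parties.
\end{abstract}

\section{Introduction}

\subsection{Background}

Up to an additive constant for each party, the entropies of a stabiliser state
are the logarithms of the orders of sums of subgroups in a finite abelian group.
This was shown by Linden, Mat\'u\v{s}, Ruskai and Winter~\cite{LMRW} and by Gross
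and Walter~\cite{GW}. It implies that stabiliser states obey the Ingleton
inequality, and more generally the balanced linear rank inequalities that come
from common information~\cite{DFZ09}. For four parties there are no further
constraints beyond those valid for all states, and it was conjectured
in~\cite{LMRW} that common information describes the stabiliser cone in general.

These results leave open how severe the restriction to stabiliser states is, and
what it costs. The natural test is erasure noise, since the performance of a
code under erasures is governed by its entropy vector. For independent erasures,
stabiliser codes attain the capacity~\cite{BDS}. We show that for correlated
erasures they can fail completely. The reason is a single linear inequality,
whose strength grows exponentially with the number of parties.

\subsection{Results}

Fix a set $\cQ$ of $t\ge2$ primes. Constants implied by $O(\cdot)$ and
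$\Theta(\cdot)$ depend only on $\cQ$. For every even $n\ge4$ we construct a set
$\cP$ of $\Theta(n)$ parties, and random subsets $A_q,B_q\subset\cP$ for
$q\in\cQ$. We prove that every stabiliser state, in any finite local dimensions,
satisfies
\begin{equation}\label{eq:main}
 \sum_{q\in\cQ}\Bigl[\EE\,I(R:A_q|Z)-\EE\,I(R:B_q|Z)\Bigr]
 \;\le\; I(R:\cP|Z)+2^{1-n}\sum_{i\in\cP}S(i), \tag{EXP}
\end{equation}
where $R$ and $Z$ are further parties (Theorem~\ref{thm:stab}). There is a state
of $O(n)$ qubits for which the left side is $2t$ and $I(R:\cP|Z)=2$. A stabiliser
state needs total local entropy at least $2^n$ to do the same. This has three
consequences.

\begin{enumerate}
\item \emph{Capacity.} For $t\ge3$ there is a correlated erasure channel on
$\Theta(n)$ sites whose quantum capacity, with $O(n)$ qubits per use, is at least
$1-2/t$. If the input dimension of each use has logarithm at most $2^{n-1}/t$,
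every stabiliser code of dimension at least two has entanglement fidelity below
$5/6$, whatever the block length and the decoder. For arbitrary dimensions, the
rate of reliable stabiliser codes is at most $2^{-n}$ per physical qubit
(Theorem~\ref{thm:channel}).

\item \emph{Exact erasure correction.} There is a list of erasure patterns on
$\Theta(n)$ sites that is corrected by a code of $O(n)$ qubits encoding one qubit.
Every stabiliser code correcting the list has rate at most $2^{-n}$, whatever the
size of the message. The exponent is optimal up to a constant factor
(Corollary~\ref{cor:exact}).

\item \emph{Common information.} The closed classical entropy cone contains
vectors that admit arbitrarily many successive common informations and still
violate \eqref{eq:main}, with total local entropy $O(n^2)$ in place of the
required $2^{n-1}$ (Theorem~\ref{thm:ci}). Here the common informations are taken
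among the parties, without a purifying system.
\end{enumerate}

\subsection{Earlier work}

The closest quantum result is due to Song and Cao~\cite{SC}. They show that the
stabiliser cones of qubits and of odd dimensions are incomparable from six
parties on. They also prove that stabiliser codes of a prescribed, unsuitable
local dimension lose a factor of at least $4/3$ on certain seven-site erasure
patterns. Our bounds are exponential, hold for all local dimensions at once, and
extend to many uses of a channel.

The same authors show that five-variable linear rank inequalities do not describe
the five-party stabiliser cone. Khazaei~\cite{Kh} separates the entropy cones of
abelian groups and of normal subgroups. Since normal subgroups have common
informations~\cite{LMRW}, this already gives a qualitative form of the third
consequence above. See also~\cite{CGP}.

Our tools come from classical secret sharing and complexity theory. Defeating
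linear codes by combining two characteristics goes back to Beimel and
Weinreb~\cite{BW}, Dougherty, Freiling and Zeger~\cite{DFZ05} and
Mat\'u\v{s}~\cite{Mat}. The lower bound uses the rank method of
Razborov~\cite{Raz} and G\'al~\cite{Gal}, which was applied to secrets of several
symbols in~\cite{BBPT}. Exponential bounds for monotone span programs, and
exponential separations between characteristics, are due to Robere, Pitassi,
Rossman and Cook~\cite{RPRC} and to Pitassi and Robere~\cite{PR}. Our sets $A_q$
and $B_q$ come from the linear-system function of~\cite{GKRS}, and
Lemma~\ref{lem:matrix} is a direct version of the lifting construction
of~\cite{RPRC,PR} for Tseitin systems~\cite{BGIP}.

These lower bounds concern exact linear schemes over a field. We turn the method
into an unconditional linear inequality for subgroups of any finite abelian
group. Being linear, it can be summed over primes and over channel uses, which is
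what the capacity theorem needs.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} recalls the group description of stabiliser entropies.
Section~\ref{sec:rank} proves the inequality for abelian groups and compares it
with common information. Section~\ref{sec:stab} transfers it to stabiliser states
and constructs a code that violates it. Section~\ref{sec:channel} treats the
channel. We close with two questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are to base 2, and $h_2$ is the binary entropy. Juxtaposition of sets
of parties denotes their union. For a set function $H$ we write
\[
 I(J:K|Z)=H(JZ)+H(KZ)-H(JKZ)-H(Z),
\]
and we omit $Z$ if it is empty. For a quantum state, $H$ is the von Neumann
entropy $S$, and $d_i$ is the dimension of party $i$.

We use two standard facts. First, $I(i:K|Z)\le2S(i)\le2\log d_i$. Second,
\begin{equation}\label{eq:dual}
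 I(R:J)+I(R:K)\le2S(R)
\end{equation}
for disjoint $R,J,K$, with equality if the state of $RJK$ is pure.

\subsection{Stabiliser states and abelian poly-matroids}

Given subgroups $U_i$ of a finite abelian group $U$, put $U_J=\sum_{i\in J}U_i$
and $H(J)=\log|U_J|$. We call $H$ an \emph{abelian poly-matroid}. It satisfies
$I(J:K)=\log|U_J\cap U_K|$. Passing to $U/U_Z$ shows that $J\mapsto H(JZ)-H(Z)$
is again an abelian poly-matroid. In particular, $I(J:K|Z)$ is the logarithm of a
positive integer.

We use the general notion of stabiliser state from~\cite{LMRW}. Each party has an
\emph{abstract error group}: a finite group of unitaries whose centre consists of
scalars, whose other elements are traceless, and whose quotient by the centre is
abelian of order $d_i^2$. This covers qubits, $\ZZ_d$ qudits, Galois qudits and
arbitrary tensor products of these. A \emph{stabiliser code} is a joint
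eigenspace of an abelian subgroup $G$ of the tensor product of the error groups.
A \emph{pure stabiliser state} is a one-dimensional code. By a \emph{stabiliser
state} we mean a pure stabiliser state or one of its marginals.

A maximally entangled state between a stabiliser code and a reference $R$ is a
pure stabiliser state. Indeed, the error operators commuting with $G$ restrict to
an abstract error group on the code, and we give $R$ its complex conjugate.

\begin{proposition}[{\cite[Section 4.2]{LMRW}}, see also \cite{GW}]\label{prop:group}
For every stabiliser state, $H(J)=S(J)+\sum_{i\in J}\log d_i$ is an abelian
poly-matroid.
\end{proposition}

In~\cite{LMRW} this appears as $H(J)=\log|\widehat G/\bigcap_{i\in J}G_i|$. Here
$\widehat G$ is the stabiliser group of the pure state modulo scalars, and $G_i$
consists of the elements acting trivially on party $i$. Our form follows by
taking $U_i$ to be the annihilator of $G_i$ in the character group of
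$\widehat G$. The functions $H$ and $S$ have the same conditional mutual
informations for disjoint sets.

\section{Linear rank inequalities}\label{sec:rank}

\subsection{Parties as linear equations}\label{sec:parties}

There is a constant $\gamma>0$ such that, for every even $n\ge4$, some connected
$3$-regular graph on $n$ vertices has at least $\gamma n$ edges leaving every set
of $n/2$ vertices~\cite{Bol}. Fix such a graph, with vertex set $V$, and fix a
prime $q$. Put $m=\lceil(2q)^{1/\gamma}\rceil$.

Orient each edge and replace it by $q-1$ parallel arcs, labelled by the non-zero
elements of $\FF_q$. Let $E$ be the set of arcs, $\lambda\in\FF_q^E$ the vector
of labels, and $E(v)$ the set of arcs incident with $v$. To each arc $e$ attach
$m$ variables $y_{e,1},\dots,y_{e,m}$, and put
\[
 X=\{1,\dots,m\}^E,\qquad Y=\FF_q^{E\times\{1,\dots,m\}} .
\]
An element $x\in X$ selects one variable on each arc. For $y\in Y$, let
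$y[x]=(y_{e,x_e})_{e\in E}$ be the vector of selected values. For a vertex $v$
and $\xi\in\{1,\dots,m\}^{E(v)}$, define the linear form
\[
 f_{v,\xi}(y)=\sum_{e\text{ into }v}y_{e,\xi_e}-\sum_{e\text{ out of }v}y_{e,\xi_e}.
\]
We write $f_{v,x}$ when $\xi=x|_{E(v)}$. For fixed $x$, the image of
$y\mapsto(f_{v,x}(y))_{v\in V}$ is exactly the set of vectors with sum zero,
because the graph is connected.

The set of parties $\cP_q$ consists of all triples $(v,\xi,\beta)$ with
$\beta\in\FF_q$. We think of such a party as the equation $f_{v,\xi}=\beta$.
There are $nq\,m^{3(q-1)}=\Theta(n)$ parties. Define
\begin{align*}
 A_{x,b}&=\{(v,\,x|_{E(v)},\,b_v):v\in V\}
   &&\text{for }x\in X\text{ and }b\in\FF_q^V\text{ with }\textstyle\sum_vb_v=1,\\
 B_y&=\{(v,\xi,\beta)\in\cP_q:f_{v,\xi}(y)=\beta\} &&\text{for }y\in Y.
\end{align*}
The equations in $A_{x,b}$ add up to $0=1$, while those in $B_y$ have a common
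solution. Let $A_q$ and $B_q$ be these sets for uniformly random $(x,b)$ and $y$.
For a set function on $R\cP_q$, put
\[
 \Delta_q=\EE\,I(R:A_q)-\EE\,I(R:B_q).
\]

In characteristic $q$ the two kinds of set are easy to tell apart.

\begin{lemma}\label{lem:share}
Let $s\in\FF_q$, let $r\in Y$ be uniformly random, and give the party
$(v,\xi,\beta)$ the share $f_{v,\xi}(r)-\beta s$. The shares of $A_{x,b}$
determine $s$. The distribution of the shares of $B_y$ does not depend on $s$.
\end{lemma}

\begin{proof}
The shares of $A_{x,b}$ sum to $-s$. The shares of $B_y$ are $f_{v,\xi}(r-sy)$,
and $r-sy$ is uniform.
\end{proof}

A secret in $\FF_q^a$ is shared coordinate by coordinate, with independent
randomness.

\subsection{A matrix with submatrices of small rank}

Fix $b\in\FF_q^V$ with sum $1$, and abbreviate $A_x=A_{x,b}$. Let $\omega$ be a
primitive $q$-th root of unity.

\begin{lemma}\label{lem:matrix}
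There is an $X\times Y$ matrix $M$ over $\ZZ[\omega]$ with the following
properties.
\begin{enumerate}
\item[(a)] $M$ has a right inverse over $\ZZ[\omega,1/q]$.
\item[(b)] For each $i\in\cP_q$ there are at most $2^{-n}|X|$ pairs of functions
$\alpha_{ij}:X\to\ZZ[\omega]$ and $\eta_{ij}:Y\to\ZZ[\omega]$ such that
\[
 M(x,y)=\sum_j\alpha_{ij}(x)\,\eta_{ij}(y)\qquad\text{whenever }i\in A_x\setminus B_y .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\phi\in\FF_q^V$, let $(\partial\phi)_e$ be the value of $\phi$ at the head of
$e$ minus its value at the tail. Then
$\langle\partial\phi,y[x]\rangle=\sum_v\phi_vf_{v,x}(y)$. Let $\Phi$ be the set
of all $\phi$ with at most $n/2$ non-zero entries, and define
\begin{equation}\label{eq:M}
 M(x,y)=\sum_{\phi\in\Phi}\omega^{\langle\lambda+\partial\phi,\,y[x]\rangle-\langle b,\phi\rangle}
 =\omega^{\langle\lambda,y[x]\rangle}\sum_{\phi\in\Phi}\prod_{v\in V}\omega^{\phi_v(f_{v,x}(y)-b_v)} .
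\end{equation}

(a) Consider the linear form
$y\mapsto\langle\lambda+\partial\phi,y[x]\rangle-\langle\lambda,y[x']\rangle$.
Since every $\lambda_e$ is non-zero, it vanishes identically if and only if
$x=x'$ and $\partial\phi=0$. The latter makes $\phi$ constant, and the only
constant element of $\Phi$ is $0$. Orthogonality of characters gives
\[
 \sum_{y\in Y}M(x,y)\,\omega^{-\langle\lambda,y[x']\rangle}=|Y|\,\delta_{xx'},
\]
and $|Y|$ is a power of $q$.

(b) Let $i=(v,\xi,\beta)\in A_x\setminus B_y$, so that $f_{v,x}(y)\ne b_v$. In the
second expression in \eqref{eq:M}, fix $\phi$ outside $v$. If it has fewer than
$n/2$ non-zero entries there, then $\phi_v$ ranges over all of $\FF_q$ and the
terms cancel. Hence $M(x,y)$ equals the sum in \eqref{eq:M} restricted to those
$\phi$ with $\phi_v=0$ and exactly $n/2$ non-zero entries.

For such a $\phi$, at least $\gamma n$ edges leave its support. On each of them
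$\partial\phi$ is non-zero, so one of the $q-1$ parallel arcs has
$\lambda_e+(\partial\phi)_e=0$. By the first expression in \eqref{eq:M}, the term
of $\phi$ does not depend on $x_e$ for these arcs. As a matrix it therefore has
at most $m^{-\gamma n}|X|$ distinct rows, and is a sum of that many products
$\alpha(x)\eta(y)$. There are at most $q^n$ choices of $\phi$, and
$q^nm^{-\gamma n}\le2^{-n}$.
\end{proof}

\subsection{Inequalities for abelian groups}

\begin{proposition}\label{prop:coprime}
An abelian poly-matroid on $R\cP_q$ whose group has order prime to $q$ satisfies
\[
 \Delta_q\le2^{-n}\sum_{i\in\cP_q}I(i:R\cP_q\setminus i).
\]
\end{proposition}

\begin{proof}
Tensor the group $U$ and its subgroups with $\ZZ[\omega]$. This multiplies the
poly-matroid by $q-1$. The result is a module over the finite ring
$\ZZ[\omega]/(|U|)$, which is a product of local rings in which $q$ is a unit.
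The module and all its submodules split accordingly, and the poly-matroid is the
sum of those of the components. We may thus assume that $U$ is a finite module
over one such local ring $\cO$, and that $U_R$ and the $U_i$ are submodules.

By Lemma~\ref{lem:matrix}(a), $M$ has full row rank over the residue field of
$\cO$. Choose $Y_0\subset Y$ with $|Y_0|=|X|$ such that the $X\times Y_0$
submatrix is invertible over that field, and hence over $\cO$. The set $Y_0$
depends only on $\cO$. Define
\[
 T:\bigoplus_{x\in X}(U_R\cap U_{A_x})\longrightarrow\bigoplus_{y\in Y_0}U/U_{B_y},
 \qquad (u_x)_x\longmapsto\Bigl(\sum_xM(x,y)u_x+U_{B_y}\Bigr)_y .
\]
We bound its kernel and its image.

If $(u_x)$ is in the kernel, then $\sum_xM(x,y)u_x\in U_R\cap U_{B_y}$ for every
$y\in Y_0$. These elements determine $(u_x)$, by the choice of $Y_0$. Hence
\[
 \log|\ker T|\le\sum_{y\in Y_0}I(R:B_y).
\]

For the image, take any $(u_x)$ in the domain and write
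$u_x=\sum_{i\in A_x}u_{xi}$ with $u_{xi}\in U_i$. Since $u_x\in U_R$, each
$u_{xi}$ lies in $U_i'=U_i\cap U_{R\cP_q\setminus i}$. Modulo $U_{B_y}$ the terms
with $i\in B_y$ disappear. Lemma~\ref{lem:matrix}(b) applies to the others, and
gives
\[
 \sum_xM(x,y)u_x\equiv\sum_{i\notin B_y}\sum_j\eta_{ij}(y)\,w_{ij},
 \qquad w_{ij}=\sum_{x:\,i\in A_x}\alpha_{ij}(x)\,u_{xi}\in U_i' .
\]
The $w_{ij}$ do not depend on $y$, and they determine the value of $T$. Therefore
\[
 \log|\operatorname{im}T|\le2^{-n}|X|\sum_i\log|U_i'| .
\]
Adding the two bounds and dividing by $|X|$, we obtain
\begin{equation}\label{eq:unsym}
 \frac1{|X|}\sum_{x\in X}I(R:A_x)\le\frac1{|Y_0|}\sum_{y\in Y_0}I(R:B_y)
 +2^{-n}\sum_{i}I(i:R\cP_q\setminus i).
\end{equation}

It remains to remove the dependence on $b$ and $Y_0$. For $z\in Y$, consider the
permutation $(v,\xi,\beta)\mapsto(v,\xi,\beta+f_{v,\xi}(z))$ of $\cP_q$. It takes
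$B_y$ to $B_{y+z}$, and $A_{x,b}$ to $A_{x,b'}$ with $b'_v=b_v+f_{v,x}(z)$. Apply
\eqref{eq:unsym} to the permuted family of submodules and average over $z$. For
each $y$, the vector $y+z$ is uniform in $Y$. For each $x$, the vector $b'$ is
uniform among those with sum $1$. The last term is unchanged, and the claim
follows.
\end{proof}

From now on, $\cP$ is the disjoint union of the sets $\cP_q$ for $q\in\cQ$.

\begin{theorem}\label{thm:abelian}
Every abelian poly-matroid on $R\cP$ satisfies
\[
 \sum_{q\in\cQ}\Delta_q\le I(R:\cP)+2^{-n}\sum_{i\in\cP}I(i:R\cP\setminus i).
\]
\end{theorem}

\begin{proof}
All terms are additive over the primary components of the group, so assume that
it is a $p$-group. For $q\ne p$, use Proposition~\ref{prop:coprime} and
$I(i:R\cP_q\setminus i)\le I(i:R\cP\setminus i)$. If $p\in\cQ$, bound the one
remaining term by $\Delta_p\le I(R:\cP)$.
\end{proof}

\subsection{Inequalities from common information}

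A \emph{common information} of two sets $J,K$ in a poly-matroid is an element
$\zeta$ of an extension with $H(\zeta J)=H(J)$, $H(\zeta K)=H(K)$ and
$H(\zeta)=I(J:K)$. An inequality is \emph{obtained from common information} if it
follows from the Shannon inequalities after adjoining finitely many such elements
in succession. This includes the Ingleton and Kinser inequalities, and those
of~\cite{DFZ09}.

\begin{theorem}\label{thm:ci}
Let $\cQ=\{2,3\}$. The closed classical entropy cone on $R\cP$ contains a
poly-matroid $H$ that satisfies every inequality on $R\cP$ obtained from common
information, and has
\[
 \Delta_2=\Delta_3=I(R:\cP)=1,\qquad\sum_{i\in\cP}H(i)=O(n^2).
\]
For large $n$ it violates both Theorem~\ref{thm:abelian} and \eqref{eq:main} with
$Z$ empty.
\end{theorem}

\begin{proof}
Let $V_q$ be the space of $\FF_q$-linear forms in the variables $(s,r)$ of
Lemma~\ref{lem:share}, and let $\cL_q$ be its lattice of subspaces. Let
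$W\subset V_2$ be the hyperplane of forms that do not involve $s$. Identify the
two-element filter $\{W,V_2\}$ of $\cL_2$ with the two-element ideal
$\{0,\langle s\rangle\}$ of $\cL_3$. Gluing a filter of one modular lattice to an
isomorphic ideal of another gives a modular lattice~\cite{HD}; call it $\cL$. Its
height function is $\dim$ on $\cL_2$, and $\dim W+\dim$ on $\cL_3$.

The height of the join defines a poly-matroid on the set $\cL$. By modularity,
any two subsets of $\cL$ have a common information in $\cL$, namely the meet of
their joins. Assign to $R$ the line $\langle s\rangle\in\cL_2$, and to each party
of $\cP_q$ the line in $\cL_q$ spanned by its share. The resulting poly-matroid
$H$ satisfies every inequality obtained from common information.

To see that $H$ is in the classical cone, let $s$ be uniform in $\FF_2^a$ and
give it to $R$. Share $s$ among $\cP_2$ with randomness $r_2$. Embed $\FF_2^a$
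injectively in $\FF_3^{a'}$, where $a'=\lceil a/\log3\rceil$, and share the image
of $s$ among $\cP_3$ with independent randomness. Finally, give all of $r_2$ to
every party in $\cP_3$.

A subset $J$ of $R\cP_2$ has entropy $aH(J)$. Suppose instead that $J$ meets
$\cP_3$, so that it knows $r_2$. Given $r_2$, its members in $R\cP_2$ reveal $s$
if one of their lines lies outside $W$, and nothing otherwise. Let
$W_J\subset V_3$ be the span of the lines of $J\cap\cP_3$, together with $s$ in
the first case. Then $W_J$ is the join of $J$ in $\cL$. The forms in $W_J$ have
joint entropy $a+(\dim W_J-1)a'\log3$ if $s\in W_J$, and $(\dim W_J)\,a'\log3$
otherwise. So the entropy of $J$, divided by $a$, tends to
$\dim W+\dim W_J=H(J)$ as $a\to\infty$.

The values of $\Delta_2$, $\Delta_3$ and $I(R:\cP)$ now follow from
Lemma~\ref{lem:share}. Finally, $H(i)\le\dim W+1=O(n)$.
\end{proof}

\section{Entropies of stabiliser states}\label{sec:stab}

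\subsection{The inequality}

\begin{theorem}\label{thm:stab}
Every stabiliser state on $R\cP Z$, in any finite local dimensions, satisfies
\eqref{eq:main}.
\end{theorem}

\begin{proof}
Take $H$ from Proposition~\ref{prop:group} and apply Theorem~\ref{thm:abelian} to
$J\mapsto H(JZ)-H(Z)$. Then use $I(i:R\cP\setminus i\,|Z)\le2S(i)$.
\end{proof}

Since \eqref{eq:main} is linear, it holds on the whole closed stabiliser cone.
For large $n$, the vector of Theorem~\ref{thm:ci} therefore lies in the quantum
entropy cone but outside the stabiliser cone.

\subsection{A code that violates it}

Add two sites $C$ and $D$, and put $\cS=CD\cP$. Call $K\subset\cS$ a
\emph{recovery set} if, for some prime $q\in\cQ$, it has one of the forms
\[
 K=CA_{x,b}\qquad\text{or}\qquad K=\cS\setminus CB_y .
\]
As in~\cite{NMI}, we encrypt the message and share the key classically.

\begin{proposition}\label{prop:code}
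There is a code on $\cS$, with $O(n)$ qubits in total, that encodes one qubit and
allows its exact recovery from every recovery set.
\end{proposition}

\begin{proof}
Index the four Pauli operators $\sigma_s$ by $s\in\{0,1\}^2$. For each
$q\in\cQ$, regard $s$ as an element of $\FF_q^2$ and share it among $\cP_q$ by
Lemma~\ref{lem:share}. Let $r$ denote all the randomness used. Up to
normalisation, the encoding is
\[
 \ket\psi\longmapsto\sum_{s,r}\bigl(\sigma_s\ket\psi\bigr)_C\otimes
 \ket{\mathrm{shares}(s,r)}_{\cP}\otimes\ket{s,r}_D .
\]
Each share fits into $O(1)$ qubits, and $D$ fits into $O(n)$ qubits. Once $D$ is
discarded, $s$ and $r$ are classical and uniform. The set $CA_{x,b}$ can then
read $s$ and undo $\sigma_s$.

The shares of $B_y$ are independent of $s$, so $CB_y$ sees the message only
through the average over $\sigma_s$. It is thus uncorrelated with a reference for
the message. Hence the message can be recovered from its complement~\cite{SN}.
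\end{proof}

If the message is maximally entangled with $R$, then $I(R:A_q|C)=2$,
$I(R:B_q|C)=0$ and $I(R:\cP|C)=2$. This is the violation of \eqref{eq:main}
announced in the introduction.

\begin{corollary}\label{cor:exact}
If a stabiliser code on $\cS$ of dimension $2^k$ allows exact recovery from every
recovery set, then $\sum_{i\in\cP}\log d_i\ge(t-1)\,2^nk$.
\end{corollary}

\begin{proof}
Let $R$ be maximally entangled with the code. Exact recovery and \eqref{eq:dual}
give $I(R:CA_q)=2k$ and $I(R:CB_q)=0$. With $Z=C$, inequality \eqref{eq:main}
yields $2tk\le2k+2^{1-n}\sum_i\log d_i$.
\end{proof}

No larger separation is possible, apart from the constant in the exponent. If
some code of dimension at least two on $N$ sites has given recovery sets, these
intersect pairwise, by no-cloning. The span program construction of~\cite{Smith}
then gives a stabiliser code of $2^{O(N)}$ qubits that encodes one qubit and has
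those recovery sets.

\section{A correlated erasure channel}\label{sec:channel}

Let $t\ge3$, and define a random set $K\subset\cS$ as follows. With probability
$1/t$ it is empty. Otherwise choose $q\in\cQ$ uniformly, and let $K$ be $CA_q$ or
$\cS\setminus CB_q$ with probability $1/2$ each. The channel $\mathcal N$
delivers the sites in $K$, erases the others, and tells the receiver $K$. This
definition makes sense for any dimensions of the sites. Different uses of the
channel are independent.

A code may entangle many uses and need not correct any single use, so
Corollary~\ref{cor:exact} does not apply directly. We compare the receiver with
the environment one use at a time. Write $K^c=\cS\setminus K$.

\begin{lemma}\label{lem:oneuse}
For a stabiliser state on $R\cS Z$, put $L=\sum_{i\in\cS}\log d_i$ and
\[
 \delta=\EE\,I(R:K|Z)-\EE\,I(R:K^c|Z).
\]
Then $\delta\le2^{1-n}L$. If $L\le2^{n-1}/t$, then $\delta\le0$.
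\end{lemma}

\begin{proof}
Let $Z'$ complete the state to a pure stabiliser state. By \eqref{eq:dual}, for
every $J\subset\cS$,
\begin{equation}\label{eq:flip}
 I(R:J^cZ)=2S(R)-I(R:JZ').
\end{equation}
Taking $J=\emptyset$ and $J=\cS$ shows that $w:=I(R:\cS|Z)$ equals
$I(R:\cS|Z')$.

Let $\Theta$ and $\Theta'$ be the left side of \eqref{eq:main} with conditioning
systems $CZ$ and $CZ'$, respectively. The empty set contributes $-w/t$ to
$\delta$. The prime $q$ contributes $(1-1/t)/(2t)$ times the expectation of
\[
 \bigl[I(R:CA_qZ)-I(R:CB_qZ)\bigr]+\bigl[I(R:(CB_q)^cZ)-I(R:(CA_q)^cZ)\bigr].
\]
By \eqref{eq:flip}, the second bracket is the first with $Z'$ in place of $Z$.
Hence
\[
 \delta=\frac{1-1/t}{2t}\,(\Theta+\Theta')-\frac wt .
\]
Both $I(R:\cP|CZ)$ and $I(R:\cP|CZ')$ are at most $w$, by the chain rule.
Theorem~\ref{thm:stab} therefore gives $\Theta,\Theta'\le w+2^{1-n}L$, and so
\begin{equation}\label{eq:delta}
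 \delta\le-\frac w{t^2}+\frac{2^{1-n}L}{t}.
\end{equation}
This proves the first claim.

For the second, recall that $w$ is the logarithm of a positive integer. If
$w\ge1$, the right side of \eqref{eq:delta} is at most $0$. If $w=0$, then
$I(R:J|Z)=0$ for all $J\subset\cS$, and $\delta=0$.
\end{proof}

Now consider $\ell$ uses, with sites $\cS_1,\dots,\cS_\ell$ and independent
delivered sets $K_1,\dots,K_\ell$. Let $L_u=\sum_{i\in\cS_u}\log d_i$ be the size
of the $u$-th use in qubits, and put
\[
 \varepsilon=\begin{cases}
  0&\text{if }L_u\le2^{n-1}/t\text{ for all }u,\\
  2^{-n}\sum_uL_u&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop:many}
Every stabiliser state on $R\cS_1\cdots\cS_\ell$ satisfies
\[
 \EE\,I(R:K_1\cdots K_\ell)\le S(R)+\varepsilon .
\]
\end{proposition}

\begin{proof}
Put $Z_u=K_1\cdots K_{u-1}K_{u+1}^c\cdots K_\ell^c$. Telescoping gives
\[
 I(R:K_1\cdots K_\ell)-I(R:K_1^c\cdots K_\ell^c)
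 =\sum_{u=1}^\ell\bigl[I(R:K_u|Z_u)-I(R:K_u^c|Z_u)\bigr].
\]
The set $Z_u$ is independent of $K_u$. So Lemma~\ref{lem:oneuse} applies for each
value of $Z_u$, and the expectation of the right side is at most $2\varepsilon$.
By \eqref{eq:dual}, the two mutual informations on the left add up to at most
$2S(R)$.
\end{proof}

\begin{theorem}\label{thm:channel}
Let $t\ge3$.
\begin{enumerate}
\item[(a)] For suitable sites, consisting of $O(n)$ qubits in total, the channel
$\mathcal N$ has quantum capacity at least $1-2/t$.
\item[(b)] Let the sites have any finite dimensions. If a stabiliser code of
dimension $2^k\ge2$ for $\ell$ uses of $\mathcal N$ has entanglement fidelity $F$
under some decoder, then
\[
 (2F-1)\,k\le h_2(F)+\varepsilon .
\]
In particular, the asymptotic rate of reliable stabiliser codes is at most
$2^{-n}$ per physical qubit. If $L_u\le2^{n-1}/t$ for all $u$, then $F<5/6$ for
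every $\ell$ and $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every non-empty value of $K$ is a recovery set. The code of
Proposition~\ref{prop:code} thus turns $\mathcal N$ into the qubit erasure
channel with erasure probability $1/t$, whose capacity is $1-2/t$~\cite{BDS}.

(b) Let $R$ be maximally entangled with the code, and let $\widehat R$ be the
output of the decoder. The projection onto the maximally entangled state of
$R\widehat R$ has probability $F$ in the actual state. It has probability
$2^{-2k}$ in the product of the marginals, because $R$ is maximally mixed.
Monotonicity of relative entropy gives
\begin{equation}\label{eq:fano}
 2kF-h_2(F)\le I(R:\widehat R)\le\EE\,I(R:K_1\cdots K_\ell).
\end{equation}
By Proposition~\ref{prop:many}, the right side is at most $k+\varepsilon$.
Finally, if $F\ge5/6$ then $(2F-1)k\ge2/3>h_2(5/6)\ge h_2(F)$, which is
impossible when $\varepsilon=0$.
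\end{proof}

For large $n$, the qubit channel in (a) satisfies the size condition in (b). It
is then a fixed channel with positive quantum capacity on which stabiliser codes
achieve rate zero. A small number of non-Clifford gates does not repair this.

\begin{corollary}\label{cor:T}
Let the sites consist of qubits, with $L_u\le2^{n-1}/t$ for all $u$. Encode $k$
qubits by a unitary circuit of Clifford gates and $\tau$ gates
$\operatorname{diag}(1,e^{i\pi/4})$, with ancillas in the state $\ket0$, possibly
discarding some qubits at the end. If some decoder achieves entanglement fidelity
$F$, then $\tau\ge(2F-1)k-1$.
\end{corollary}

\begin{proof}
Let $\Psi$ be the pure state of the reference $R$ and all qubits after the
circuit. A Pauli stabiliser survives a non-Clifford gate if it commutes with the
Pauli $Z$ on that qubit, so each such gate removes at most one generator. Hence
$\Psi$ lies in a stabiliser code of dimension at most $2^\tau$.

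The normalised projector $\rho$ onto this code is a stabiliser state. It is the
average of the conjugates of $\Psi$ by the Pauli operators commuting with the
stabiliser group, and these conjugates all have the same entropy vector.
Concavity of the entropy and monotonicity of the Holevo quantity give
\[
 S_\Psi(J)\le S_\rho(J)\le S_\Psi(J)+\tau\qquad\text{for every }J .
\]
Thus $I_\Psi(R:J)\le I_\rho(R:J)+\tau$. Apply Proposition~\ref{prop:many} to
$\rho$, and \eqref{eq:fano} to $\Psi$.
\end{proof}

\section{Conclusion}

The linear rank inequalities obeyed by stabiliser states have an operational
cost. For exact erasure correction it can be exponential in the number of sites,
and for a memoryless channel it can be the entire capacity. Our inequalities
constrain stabiliser states only, and we make no claim about further inequalities
for the von Neumann entropy of general states.

The code of Proposition~\ref{prop:code} is assembled from linear pieces. It
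escapes the stabiliser formalism because one key is read in several
characteristics. Its rate is of order $1/N$ on $N$ sites, and the constants in
the construction are large. Two questions remain.

\begin{question}
Is there a list of erasure patterns on $N$ sites for which general codes have
constant rate, while all stabiliser codes have rate $2^{-\Omega(N)}$?
\end{question}

\begin{question}
What is the smallest number of qubits on which a correlated erasure channel can
have positive quantum capacity, while stabiliser codes achieve rate zero?
\end{question}

\end{document}
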